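\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf Filtering-Clustering without Nondegeneracy: Global Error Bound for Every $\ell_p$ Norm and the Optimal Linear Rate}
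\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtering-clustering models minimize a smooth, strongly convex loss plus a sum of $\ell_p$ norms of linear maps. Ho, Lin and Jordan proved a global error bound for the dual problem, and hence linear convergence of a first-order method, when $p\in\{1,\infty\}$, and when $2\le p<\infty$ and none of the norms vanishes at the solution. For the usual dual, the bound is false in general. We show that, after a change of the dual constraint set that can be read off from a coarse solution, a global error bound holds for \emph{every instance and every $p\in[1,\infty]$}, with an explicit constant. This gives a matrix-free method that always converges linearly. It gains each bit of accuracy with $O(\sqrt\kappa)$ gradients and $O(\KK)$ matrix-vector products, where $\kappa$ is the condition number of the loss and $\KK$ is an explicit condition number of the solution, which need not be known. We prove that $\KK$ is optimal among deterministic algorithms up to an absolute constant, for every $p$. We also treat finite-sum and online losses.
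\end{abstract}

\section{Introduction}
This paper concerns the filtering-clustering model
\begin{equation}\label{prob:main}
\min_{\beta\in\br^d}\ \Phi(\beta):=f(\beta)+\lambda\sum_{j=1}^n\|D_j\beta\|_p ,
\end{equation}
in which $f$ is smooth and strongly convex, $D_j\in\br^{m\times d}$, $\lambda>0$ and $p\in[1,\infty]$. Trend filtering \citep{KKBG}, convex clustering \citep{CL} and isotropic total variation denoising have this form. The proximal map of the penalty is usually as hard to compute as the model itself. One therefore wants \emph{matrix-free} methods, which store a few vectors and access the matrices only through products.

\citet{HLJ} analyzed such a method through the dual problem. Their Theorems~4.5 and~4.6 give a global error bound (GEB) when $p\in\{1,\infty\}$, and when $2\le p<\infty$ and the minimizer $\beta^\star$ satisfies $D_j\beta^\star\ne0$ for all $j$. Linear convergence of their generalized dual gradient ascent (GDGA) follows. In convex clustering, the second hypothesis says that no two adjacent points are merged. General results weaken it to strict complementarity \citep{ZS,DL}, but it cannot be dropped: GDGA can need $\Omega(\varepsilon^{-1/2})$ iterations on a fixed instance (Example~\ref{ex:slow}). To our knowledge, for $1<p<\infty$ the earlier matrix-free guarantees that cover all instances are polynomial in $1/\varepsilon$.

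\paragraph{Contributions.} We remove the restrictions on $p$ and on the solution, and we determine the best linear rate. It is governed by
\begin{equation}\label{def:K}
\KK=\frac{\|D\|}{\sigma}\sqrt{\frac{\ell}{\mu}+c_p\,\frac{\lambda\|D\|^2}{\mu\gamma}},\qquad
c_p=\begin{cases}p-1,&p<\infty,\\ 0,&p=\infty.\end{cases}
\end{equation}
Here $D$ stacks the $D_j$, and $\mu,\ell$ are the curvature bounds of $f$. Roughly, $\gamma$ is the smallest nonzero jump in $D\beta^\star$ and $\sigma$ is the smallest positive singular value of the rows that vanish at $\beta^\star$; see Definition~\ref{def:param}. The number $\KK$ is finite on every instance.
\begin{enumerate}
\item We introduce the \emph{released dual}. It has the same objective, optimal value and associated primal solution as the usual dual, but the multipliers of the vanishing differences are unconstrained. It satisfies a GEB for every instance and every $p$, with a constant that is explicit in $\KK$ (Theorem~\ref{thm:geb}). Theorem~4.6 of \citet{HLJ} is the case in which nothing is released.
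\item We give a matrix-free algorithm that uses $O(\KK\log(1/\varepsilon))$ products with $D$ and $D^\top$, plus a term independent of $\varepsilon$. With $\kappa=\ell/\mu$, it uses $O(\sqrt\kappa\log(1/\varepsilon))$ gradients, or $O((M+\sqrt{M\kappa})\log(1/\varepsilon))$ component gradients for a sum of $M$ losses, or $O(1/\varepsilon)$ stochastic gradients (Theorem~\ref{thm:alg}). The deterministic rates are also attained without knowledge of $\gamma$ or $\sigma$ (Theorem~\ref{thm:adaptive}).
\item For every $p$, no deterministic algorithm improves the coefficient $\KK$ by more than an absolute factor, even if it knows $f$ completely (Theorem~\ref{thm:lower}). The hard instances are strictly complementary, so degeneracy does not affect the optimal linear rate.
\end{enumerate}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $q$ for the exponent conjugate to $p$. The unit $\ell_q$ ball of $\br^m$ is $\BB_q$, and $\rho=\max\{\|\alpha\|:\alpha\in\BB_q^n\}\le\sqrt{mn}$. A vector $v\in\br^{mn}$ has blocks $v_j$ and entries $v_{ji}$. The projection onto a closed convex set $\CC$ is $\PP_\CC$, and the distance to it is $d(\cdot,\CC)$. We put $B_\phi(a,b)=\phi(a)-\phi(b)-\nabla\phi(b)^\top(a-b)$. In theorems and lemmas, $O(\cdot)$ hides only absolute constants.

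\section{Related Work}
Lipschitz error bounds for nonpolyhedral structured problems are usually derived from strict complementarity or from a linear regularity condition \citep{ZS,DL,YYZZ}. Hypotheses of this type also underlie the fast rates of augmented Lagrangian methods \citep{CST}. For a strongly convex loss, \citet{LiLi} recently showed that the local dual error bound is equivalent to metric subregularity of the KKT map, so passing to the primal-dual system does not avoid its failure. Without a qualification one has H\"older error bounds \citep{WP,LLP}, which lead to polynomial rates. The linearly convergent bundle method of \citet{ZhangSra} needs finitely many smooth pieces, and the local method of \citet{DJ} needs a suitable active manifold. Interior-point and cutting-plane methods have logarithmic dependence on $1/\varepsilon$ on all instances, but they solve linear systems or store dense matrices.

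A second line of work counts gradients and matrix products separately. Smoothing \citep{Nes05} combined with gradient sliding \citep{LO} solves Eq.~\eqref{prob:main} with $O(\sqrt\kappa\log(1/\varepsilon))$ gradients and $O(\varepsilon^{-1/2})$ products. Our gradient count is therefore not new by itself; what is new is that the number of products becomes logarithmic too. For a smooth loss under \emph{known} equality constraints, the optimal number of products is of order $(\|D\|/\sigma)\sqrt\kappa\log(1/\varepsilon)$ \citep{Scaman,Salim}. This corresponds to the first term of Eq.~\eqref{def:K}.

Several of our tools are borrowed. Identifying active constraints by thresholding, without strict complementarity, goes back to \citet{FFK}. Treating the identified constraints as equalities is a known remedy for degeneracy in Newton-type methods \citep{IS,Wright}, and releasing multipliers is its dual form. Related identification results are in \citet{LFP}, \citet{JV} and \citet{LY}. Our outer loop is the method of multipliers \citep{Rock}. Our inner loop combines the inexact step of \citet{Kov22} with loopless Katyusha \citep{AZ,KHR}. The lower bound uses the resisting oracle of \citet{Nem92}; see also \citet{OX}.

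\section{Preliminaries}
We define the parameters in Eq.~\eqref{def:K}, evaluate them in two applications, and recall the dual problem.

\subsection{Filtering-clustering model}
The following assumption is in force throughout.
\begin{assumption}
The loss $f$ is $\mu$-strongly convex, $\nabla f$ is $\ell$-Lipschitz, and $D\neq0$. In the finite-sum setting, $f=\frac1M\sum_{i=1}^Mf_i$, where each $f_i$ is convex with $\ell$-Lipschitz gradient. In the online setting, we can draw independent unbiased estimates $g$ of $\nabla f(\beta)$ with $\EE\|g-\nabla f(\beta)\|^2\le\varsigma^2$.
\end{assumption}
Let $\beta^\star$ be the minimizer of $\Phi$, and put $\Phi^\star=\Phi(\beta^\star)$ and $u=D\beta^\star$. A point $\beta$ is \emph{$\varepsilon$-optimal} if $\|\beta-\beta^\star\|^2\le\varepsilon$. A \emph{product} is a multiplication of a vector by $D$ or $D^\top$.

\begin{definition}\label{def:param}
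The \emph{margin} $\gamma\in(0,\infty]$ and the \emph{free subspace} $\VV\subseteq\br^{mn}$ are as follows, with $\gamma=\infty$ if $u=0$.
\begin{itemize}
\item For $1\le p<2$, $\gamma$ is the least nonzero $|u_{ji}|$, and $\VV=\{h:h_{ji}=0\text{ whenever }u_{ji}\ne0\}$.
\item For $2\le p<\infty$, $\gamma$ is the least nonzero $\|u_j\|_p$, and $\VV=\{h:h_j=0\text{ whenever }u_j\neq0\}$.
\item For $p=\infty$, $\gamma$ is the least nonzero number among all $\|u_j\|_\infty$ and $\|u_j\|_\infty-|u_{ji}|$. A vector $h$ is in $\VV$ if, for every $j$, we have $u_j^\top h_j=0$, and $h_{ji}=0$ whenever $|u_{ji}|<\|u_j\|_\infty$.
\end{itemize}
Let $\sigma$ be the least positive singular value of $\PP_\VV D$, or $\sigma=\|D\|$ if this matrix is zero. We set
\[
\kappa=\frac\ell\mu,\qquad \chi=\frac{\|D\|}{\sigma},\qquad \Gamma=\frac{\lambda\|D\|^2}{\mu\gamma},\qquad \KK=\chi\sqrt{\kappa+c_p\Gamma}.
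\]
\end{definition}
Note that $u\perp\VV$ and $\chi\ge1$. Unlike a Hoffman constant, $\chi$ involves only the pattern of the solution, and not a worst case over patterns.

\subsection{Specific instances}
In both examples $f(\beta)=\frac12\|\beta-y\|^2$, so $\mu=\ell=1$.

\textbf{Graph fused Lasso.} Here $p=m=1$ and $D$ is the incidence matrix of a graph. The edges on which $D\beta^\star$ vanishes form a subgraph, and $\sigma^2$ is the least algebraic connectivity among its nontrivial components. We have $\KK=\|D\|/\sigma$. A path on $k\geq2$ vertices has least positive singular value $2\sin(\pi/2k)\ge2/k$. Hence, for one-dimensional signals, $\KK$ is at most the length of the longest constant piece of $\beta^\star$.

\textbf{Convex clustering.} Take $\bar n$ points, unit weights on all pairs, and $p=2$. The nonzero Laplacian eigenvalues of a complete graph equal its number of vertices. So if the smallest cluster with more than one point has size $n_{\min}$, then
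\[
\KK^2=\frac{\bar n}{n_{\min}}\Big(1+\frac{\lambda\bar n}{\gamma}\Big),
\]
where $\gamma$ is the least distance between distinct fitted centers. This holds for every $\lambda$, including the values at which clusters merge.

\subsection{Primal-dual filtering-clustering model}
Let $\LL(\beta,\alpha)=f(\beta)-\lambda\alpha^\top D\beta$, and let $\beta^\star(\alpha)$ minimize $\LL(\cdot,\alpha)$. The usual dual of Eq.~\eqref{prob:main} is
\begin{equation}\label{prob:dual}
\min_{\alpha\in\BB_q^n}\ \bar f(\alpha):=f^\star(\lambda D^\top\alpha)=-\min_\beta\LL(\beta,\alpha),
\end{equation}
where the conjugate $f^\star$ is $(1/\ell)$-strongly convex. The map $\beta^\star(\cdot)$ is $(\lambda\|D\|/\mu)$-Lipschitz, and $\nabla\bar f(\alpha)=\lambda D\beta^\star(\alpha)$ is Lipschitz with constant $\bar L:=\lambda^2\|D\|^2/\mu$. We fix a solution $\alpha^\star$ of Eq.~\eqref{prob:dual}. It satisfies
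\begin{equation}\label{eq:kkt}
\beta^\star(\alpha^\star)=\beta^\star,\qquad \bar f(\alpha^\star)=-\Phi^\star,\qquad u_j^\top\alpha_j^\star=-\|u_j\|_p\quad\text{for all }j .
\end{equation}

\section{Global Error Bound Condition}\label{sec:geb}
We first show what goes wrong in Eq.~\eqref{prob:dual}, and then repair it. The proofs are in Appendix~\ref{app:geb}.

\subsection{Problem structure}
The next instance is the counterexample to the GEB in \citet{YYZZ} and \citet{HLJ}. It also slows down the primal iterates.
\begin{example}\label{ex:slow}
Let $p=2$, $n=d=\lambda=1$, $D=(0,1)^\top$ and $f(\beta)=\frac12(\beta+1)^2$. Then $\beta^\star=0$ and $\KK=1$. Run GDGA, that is, $\alpha_{t+1}=\PP_{\BB_2}(\alpha_t-\eta\nabla\bar f(\alpha_t))$, from $\alpha_1=(1,0)$ with $\eta\in(0,1]$. The iterates are $\alpha_t=(1,s_t)/\sqrt{1+s_t^2}$, where $s_1=0$ and $s_{t+1}=s_t+\eta/(s_t+\sqrt{1+s_t^2})$. Thus $s_{t+1}^2\le s_t^2+2$, and
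\[
|\beta^\star(\alpha_t)-\beta^\star|=1-\frac{s_t}{\sqrt{1+s_t^2}}\ge\frac1{2(1+s_t^2)}\ge\frac1{4t}.
\]
\end{example}
The iterates creep along the boundary of the ball, although removing this constraint would not change $\beta^\star$. We remove such constraints using an estimate $v$ of $u$.

\begin{definition}\label{def:release}
For $v\in\br^{mn}$ and $0<\hat\gamma<\infty$, the \emph{released set} $\CC(v,\hat\gamma)=\prod_j\CC_j$ is defined as follows.
\begin{itemize}
\item For $1\le p<2$, let $S=\{i:|v_{ji}|>\hat\gamma/2\}$ and
\[
\CC_j=\Big\{a\in\br^m:\ \|a_S\|_q\le1,\ \ -\sign(v_{ji})\,a_i\ge\Big(\frac{|v_{ji}|}{2\|(v_j)_S\|_p}\Big)^{p-1}\text{ for }i\in S\Big\}.
\]
\item For $2\le p<\infty$, let $\CC_j=\br^m$ if $\|v_j\|_p\le\hat\gamma/2$, and $\CC_j=\BB_q$ otherwise.
\item For $p=\infty$, let $\CC_j=\br^m$ if $\|v_j\|_\infty\le\hat\gamma/2$. Otherwise let $S=\{i:|v_{ji}|>\|v_j\|_\infty-\hat\gamma/2\}$, and let $\CC_j$ consist of the vectors $a$ supported on $S$ with $\sum_{i\in S}\sign(v_{ji})a_i=-1$.
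\end{itemize}
The released set is \emph{faithful} if $\hat\gamma\le\gamma$ and $\|v-u\|\le\hat\gamma/5$.
\end{definition}
Every released set is nonempty, closed and convex. Projection onto it has a closed form for $p\in\{1,2,\infty\}$. For other $p$, each block is a separable problem with one coupling constraint, just as for $\BB_q$. We assume throughout that projections are computed exactly. The additional inequalities for $p<2$ keep the multipliers away from the flat parts of the $\ell_q$ sphere, and this yields the sharp factor $p-1$.

\begin{lemma}\label{lem:curv}
Let $\CC$ be faithful. Then $\alpha^\star+\VV\subseteq\CC$. For every $\alpha\in\CC$, the vector $h=\alpha-\alpha^\star$ satisfies
\[
u^\top h\ge0,\qquad \|\PP_{\VV^\perp}h\|^2\le\frac{6c_p}{\gamma}\,u^\top h .
\]
\end{lemma}

\subsection{GEB condition for the released dual}
The \emph{released dual} is $\min_{\alpha\in\CC}\bar f(\alpha)$. Its residual is $R_\CC(\alpha)=\PP_\CC(\alpha-\nabla\bar f(\alpha))-\alpha$.

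\begin{theorem}\label{thm:geb}
Let $p\in[1,\infty]$ and let $\CC$ be faithful. The optimal set of the released dual is
\[
\Omega=\alpha^\star+(\VV\cap\ker D^\top),
\]
and on this set $\beta^\star(\alpha)=\beta^\star$ and $\bar f(\alpha)=-\Phi^\star$. Moreover,
\begin{align}
\bar f(\alpha)-\bar f(\alpha^\star)&\ge\frac\nu2\,d(\alpha,\Omega)^2&&\text{for all }\alpha\in\CC,& \nu&:=\frac{\bar L}{9\KK^2},\label{eq:growth}\\
d(\alpha,\Omega)&\le\tau\|R_\CC(\alpha)\|&&\text{for all }\alpha\in\br^{mn},& \tau&:=1+18\KK^2(1+1/\bar L).\label{eq:geb}
\end{align}
\end{theorem}

\begin{remark}
If $2\le p<\infty$ and every $u_j$ is nonzero, then $\CC=\BB_q^n$ and $\chi=1$. In that case Eq.~\eqref{eq:geb} is Theorem~4.6 of \citet{HLJ}, now with an explicit $\tau$. In general the theorem concerns $\CC$ and not $\BB_q^n$. Example~\ref{ex:slow} shows that some such change is unavoidable.
\end{remark}

\section{Algorithmic Framework}\label{sec:alg}
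The algorithm has two phases. The first finds a faithful set at a cost independent of $\varepsilon$, and the second solves the released dual. The proofs are in Appendix~\ref{app:alg}.

\subsection{Released dual ascent}
For a nonempty closed convex set $\CC$, a step size $\eta>0$ and $\alpha\in\br^{mn}$, define
\begin{equation}\label{def:psi}
\psi_{\CC,\eta,\alpha}(\beta)=\max_{a\in\CC}\Big\{-\lambda a^\top D\beta-\frac1{2\eta}\|a-\alpha\|^2\Big\}.
\end{equation}
The maximizer is $\alpha^+=\PP_\CC(\alpha-\eta\lambda D\beta)$. The function is convex in $\beta$, and its gradient $-\lambda D^\top\alpha^+$ is Lipschitz with constant $H=\eta\lambda^2\|D\|^2$. It is concave in $\alpha$, with gradient $(\alpha^+-\alpha)/\eta$. One evaluation of $\nabla_\beta\psi$ takes two products and one projection.

Algorithm~\ref{alg:main} uses a positive upper bound $\Delta_0$ on $\Phi(0)-\Phi^\star$. Since $\Phi\ge f$ and $\Phi(0)=f(0)$, any positive $\Delta_0\ge\|\nabla f(0)\|^2/(2\mu)$ will do.

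\begin{algorithm}[ht]\small
\caption{Released Dual Ascent}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\hat\gamma$, $\hat\KK$, $\Delta_0$ and $\varepsilon$.
\STATE \textbf{Phase I.} Set $x_0=0$ and $\Delta_k=2^{-k}\Delta_0$. Let $T_1\geq0$ be least with $\Delta_{T_1}\le\mu\hat\gamma^2/(500\|D\|^2)$.
\FOR{$k=1,\dots,T_1$}
\STATE $x_k\leftarrow\textsc{InnerLoop}(\psi_{\BB_q^n,\,2\rho^2/\Delta_k,\,0},\ x_{k-1},\ \Delta_k/2)$.
\ENDFOR
\STATE $\CC\leftarrow\CC(Dx_{T_1},\hat\gamma)$.
\STATE \textbf{Phase II.} Set $\beta_0=0$, $\alpha_0=0$, $\eta=500\hat\KK^2/\bar L$, $W_0=\Delta_0+7\rho^2/\eta$ and $T=\lceil\log_2(2W_0/(\mu\varepsilon))\rceil$.
\FOR{$t=1,\dots,T$}
\STATE $\beta_t\leftarrow\textsc{InnerLoop}(\psi_{\CC,\eta,\alpha_{t-1}},\ \beta_{t-1},\ 2^{-t}W_0/54)$.
\STATE $\alpha_t\leftarrow\PP_\CC(\alpha_{t-1}-\eta\lambda D\beta_t)$.
\ENDFOR
\STATE \textbf{Return:} $\beta_T$.
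\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]\small
\caption{$\textsc{InnerLoop}(\psi,\beta,\zeta)$, for convex $\psi$ with $H$-Lipschitz gradient}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Initialization:} $L=4\ell$, $\theta=\sqrt{\mu/L}$, $k=\lceil3\sqrt{1+H/L}\rceil$ and $x=z=w=\beta$.
\FOR{$\lceil22\sqrt\kappa\rceil$ iterations}
\STATE $y\leftarrow\theta z+\vartheta w+(1-\theta-\vartheta)x$. Form the estimate $g$ of $\nabla f(y)$.
\STATE Let $Q(a)=\psi(a)+g^\top a+\frac L2\|a-y\|^2$.
\STATE Starting from $y$, apply $k$ fast gradient steps and then $k$ OGM-G steps to $Q$. Call the result $x^+$.
\STATE $G\leftarrow g+\nabla\psi(x^+)$ and $z\leftarrow(z+\theta y-\frac\theta\mu G)/(1+\theta)$.
\STATE With probability $\vartheta+\theta/2$, set $w\leftarrow x$. In either case, then set $x\leftarrow x^+$.
\ENDFOR
\STATE \textbf{Return:} $x$.
\end{algorithmic}
\end{algorithm}

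The subroutine (Algorithm~\ref{alg:inner}) only reduces the optimality gap of $f+\psi$ by a constant factor, so it contributes no logarithm of its own. OGM-G is the fixed-step gradient method of \citet{KF}; its guarantee is recalled in Appendix~\ref{app:alg}. The estimate $g$ and the weight $\vartheta$ depend on the setting.
\begin{itemize}
\item \emph{Deterministic:} $g=\nabla f(y)$ and $\vartheta=0$. Neither $w$ nor $\zeta$ affects the output.
\item \emph{Finite-sum:} $g$ is the average of $\nabla f(w)+\nabla f_i(y)-\nabla f_i(w)$ over $b=\lceil\sqrt M\rceil$ independent uniform indices $i$, and $\vartheta=1/(2b)$.
\item \emph{Online:} $g$ is the average of $b=\max\{1,\lceil\varsigma^2/(\mu\sqrt\kappa\,\zeta)\rceil\}$ stochastic gradients at $y$, and $\vartheta=0$.
\end{itemize}
Apart from the data, the method stores $O(d+mn)$ numbers.

\subsection{Complexity of the algorithmic framework}
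\begin{theorem}\label{thm:alg}
Let $p\in[1,\infty]$, $\hat\gamma\le\gamma$, $\hat\KK\ge\KK$ and $0<\varepsilon\le\min\{\Delta_0/\mu,\ \hat\gamma^2/\|D\|^2\}$. With $T=\lceil\log_2(2W_0/(\mu\varepsilon))\rceil$, Algorithm~\ref{alg:main} performs
\[
O\Big(\hat\KK\,T+\frac{\rho\lambda\|D\|^2}{\mu\hat\gamma}\Big)
\]
products and projections. In addition, it uses
\begin{enumerate}
\item $O(\sqrt\kappa\,T)$ gradients in the deterministic setting;
\item $O((M+\sqrt{M\kappa})\,T)$ component gradients, in expectation, in the finite-sum setting;
\item $O(\sqrt\kappa\,T+\varsigma^2/(\mu^2\varepsilon))$ stochastic gradients in the online setting.
\end{enumerate}
In the deterministic setting, $\beta_T$ is $\varepsilon$-optimal. In the other two settings, $\CC$ is faithful with probability at least $9/10$, and $\EE[\|\beta_T-\beta^\star\|^2\mid\CC\text{ is faithful}]\le\varepsilon$.
\end{theorem}

\begin{remark}
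The conditioning can be removed by the majority device of \citet{NY}. Repeat Phase~I independently $O(\log(1/\delta))$ times, with $\hat\gamma/3$ in the definition of $T_1$. By Lemma~\ref{lem:phase1} and Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs lie within $r=\hat\gamma/(15\|D\|)$ of $\beta^\star$. On this event some output $x$ is within $2r$ of more than half of the outputs, and for any such $x$ the set $\CC(Dx,\hat\gamma)$ is faithful. If there is no such output, use an arbitrary one. Finally, project $\beta_T$ onto the ball of radius $\sqrt{2\Delta_0/\mu}$ about $0$, which contains $\beta^\star$. Taking $\delta=\mu\varepsilon/(8\Delta_0)$ gives expected squared error at most $2\varepsilon$. The extra cost is an instance-dependent multiple of $\log(1/\varepsilon)$. In particular, the online bound of \citet{HLJ}, which is of order $\varepsilon^{-1}\log(1/\varepsilon)$, improves to order $\varepsilon^{-1}$.
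\end{remark}

The bounds $\hat\gamma$ and $\hat\KK$ may be unavailable. In the deterministic setting, Algorithm~\ref{alg:adaptive} does without them by monitoring
\[
r(\beta,\alpha)=\|\nabla f(\beta)-\lambda D^\top\alpha\|+\|\alpha-\PP_\CC(\alpha-\lambda D\beta)\| .
\]

\begin{algorithm}[ht]\small
\caption{Adaptive Released Dual Ascent}\label{alg:adaptive}
\begin{algorithmic}
\FOR{epochs $s=1,2,4,8,\dots$}
\STATE Run Phase I with $\hat\gamma=1/s$ and $\Delta_0=1+\|\nabla f(0)\|^2/(2\mu)$ to get $\CC$. Set $(\beta,\alpha)=(0,0)$ and $\hat\KK=1$.
\FOR{$s$ rounds}
\STATE From $(\beta,\alpha)$, take $s$ iterations of Phase II with $\eta=500\hat\KK^2/\bar L$, reaching $(\beta',\alpha')$.
\STATE If $r(\beta',\alpha')^2\le2^{-s}r(\beta,\alpha)^2$, set $(\beta,\alpha)\leftarrow(\beta',\alpha')$. Otherwise set $\hat\KK\leftarrow2\hat\KK$.
\ENDFOR
\STATE \textbf{Output} $\beta$.
\ENDFOR
\end{algorithmic}
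\end{algorithm}

\begin{theorem}\label{thm:adaptive}
For every $p\in[1,\infty]$ and every instance of Eq.~\eqref{prob:main} there is a constant $C$ with the following property. For every $\varepsilon\in(0,1)$, Algorithm~\ref{alg:adaptive} outputs an $\varepsilon$-optimal point within
\[
C+O(\sqrt\kappa\log(1/\varepsilon))\ \text{ gradients}\qquad\text{and}\qquad C+O(\KK\log(1/\varepsilon))\ \text{ products and projections},
\]
and all its later outputs are $\varepsilon$-optimal.
\end{theorem}

\subsection{Lower bound}
We allow any deterministic algorithm that is given $f$, $\lambda$, $p$ and the dimensions, and that accesses $D$ through products with vectors of its choice. All other computation is free. Since $d$ products reveal $D$, the dimension of a hard instance has to grow with the budget.

\begin{theorem}\label{thm:lower}
Fix $p\in[1,\infty]$, $\kappa\ge3$, $\chi\ge2$ and $\Gamma>0$, and put $\KK=\chi\sqrt{\kappa+c_p\Gamma}$. There are $c_0,C_0>0$, depending only on these four numbers, such that the following holds. For every $N\geq1$ and every deterministic algorithm that makes at most $N$ products, there is an instance with
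\[
\mu=\lambda=\|D\|=1,\quad \ell=\kappa,\quad \sigma\ge1/\chi,\quad\gamma\ge1/\Gamma,\quad m=2,\quad d,n=O(N),\quad \Phi(0)-\Phi^\star\le C_0N,
\]
on which the output $\hat\beta$ satisfies $\|\hat\beta-\beta^\star\|^2\ge c_0\exp(-46N/\KK)$.
\end{theorem}
On this class $\rho=O(\sqrt N)$, so the additive term of Theorem~\ref{thm:alg} is $o(N)$, and so is $\log W_0$. For large $N$, Algorithm~\ref{alg:main} therefore reaches squared error $\exp(-cN/\KK)$ within $N$ products, where $c>0$ is absolute. The two exponents agree up to an absolute factor, uniformly in $p$.

\section{Conclusion}
The dual filtering-clustering problem can fail to have a Lipschitz error bound, but the failure comes from constraints that do not affect the primal solution. Releasing them gives a global error bound for all instances and all $p$, and a matrix-free method whose linear rate is optimal in terms of $\kappa$, $\chi$, $\Gamma$ and $p$. Two questions remain. First, we do not know whether the identification cost $O(\rho\Gamma)$ is optimal, and it can dominate at moderate accuracy. Second, Algorithm~\ref{alg:adaptive} attains the optimal rate but does not certify its accuracy; our stopping rule needs bounds on $\gamma$ and $\sigma$.

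\appendix
\section{Postponed Proofs in Section~\ref{sec:geb}}\label{app:geb}

\subsection{Proof of Lemma~\ref{lem:curv}}
Definition~\ref{def:release} compares with $\hat\gamma/2$ the quantities $|v_{ji}|$ (for $p<2$), $\|v_j\|_p$ (for $p\geq2$) and $\|v_j\|_\infty-|v_{ji}|$ (for $p=\infty$). Each differs from the same quantity for $u$ by at most $2\hat\gamma/5$. The latter is either zero or at least $\hat\gamma$. Hence every comparison correctly decides whether the quantity for $u$ vanishes, and $\sign(v_{ji})=\sign(u_{ji})$ for $i\in S$. In particular, $\CC+\VV=\CC$.

Suppose first that $p\in\{1,\infty\}$. For $p=1$, Eq.~\eqref{eq:kkt} gives $\alpha^\star_{ji}=-\sign(u_{ji})$ whenever $u_{ji}\ne0$. For $p=\infty$ and $u_j\ne0$, it shows that $\alpha_j^\star$ is supported on the entries of $u_j$ of largest modulus, and that $\sum_i\sign(u_{ji})\alpha^\star_{ji}=-1$. In both cases these are exactly the conditions that define $\CC$. So $\CC=\alpha^\star+\VV$, and the claims follow from $u\perp\VV$.

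Now let $1<p<\infty$. Blocks with $u_j=0$ are unconstrained and contribute to neither side, so fix $j$ with $u_j\ne0$. Let $S$ be the support of $u_j$ if $p<2$, and $S=\{1,\dots,m\}$ if $p\ge2$. Put
\[
r_i=|u_{ji}|/\|u_j\|_p,\qquad a=(\alpha_j)_S,\qquad b=(\alpha^\star_j)_S,\qquad \phi(\cdot)=\tfrac1q\|\cdot\|_q^q .
\]
By Eq.~\eqref{eq:kkt} and the equality case of H\"older's inequality, $b_i=-\sign(u_{ji})r_i^{p-1}$. Hence $\|b\|_q=1$ and $\nabla\phi(b)=-(u_j)_S/\|u_j\|_p$. Since $\phi(a)\le\phi(b)$,
\begin{equation}\label{eq:breg}
u_j^\top h_j\ge\|u_j\|_p\,B_\phi(a,b)\geq0 .
\end{equation}

If $p\ge2$, then $\alpha^\star_j\in\BB_q=\CC_j$. The function $|t|^q/q$ is strongly convex on $[-1,1]$ with modulus $q-1=1/(p-1)$. So Eq.~\eqref{eq:breg} gives $u_j^\top h_j\ge\gamma\|a-b\|^2/(2(p-1))$.

If $p<2$, then $|v_{ji}-u_{ji}|\le|u_{ji}|/5$ for $i\in S$, and therefore
\[
\frac{r_i}{3}\le\frac{|v_{ji}|}{2\|(v_j)_S\|_p}\le\frac{3r_i}{4}.
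\]
The upper bound shows that $\alpha_j^\star\in\CC_j$. The lower bound shows that every $t$ between $a_i$ and $b_i$ has $|t|\ge(r_i/3)^{p-1}$. Since $(p-1)(q-2)=2-p\in(0,1)$, the second derivative of $|t|^q/q$ at such $t$ is at least $(q-1)(r_i/3)^{2-p}\ge r_i/(3(p-1))$. So Eq.~\eqref{eq:breg} gives
\[
u_j^\top h_j\ge\sum_{i\in S}\frac{|u_{ji}|}{6(p-1)}(a_i-b_i)^2\ge\frac{\gamma}{6(p-1)}\|a-b\|^2 .
\]
Summing over $j$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:geb}}
By Lemma~\ref{lem:curv}, $\Omega\subseteq\CC$. Both $\bar f$ and $\beta^\star(\cdot)$ depend only on $D^\top\alpha$, so on $\Omega$ they take the values in Eq.~\eqref{eq:kkt}.

Let $\alpha\in\CC$, $h=\alpha-\alpha^\star$ and $\Delta=\bar f(\alpha)-\bar f(\alpha^\star)$. Since $\nabla\bar f(\alpha^\star)=\lambda u$ and $f^\star$ is $(1/\ell)$-strongly convex,
\begin{equation}\label{eq:gap}
\Delta\ge\lambda u^\top h+\frac{\lambda^2}{2\ell}\|D^\top h\|^2 ,
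\end{equation}
and both terms are nonnegative. Decompose $h=h_\perp+h_0+h_1$ orthogonally, where $h_\perp\in\VV^\perp$, $h_0\in\VV\cap\ker D^\top$, and $h_1\in\VV$ is orthogonal to $\VV\cap\ker D^\top$. Then $h_1\perp\ker(D^\top\PP_\VV)$, so
\[
\sigma\|h_1\|\le\|D^\top h_1\|\le\|D^\top h\|+\|D\|\|h_\perp\| .
\]
Using $\chi\ge1$, Lemma~\ref{lem:curv} and Eq.~\eqref{eq:gap}, we get
\begin{align*}
d(\alpha,\Omega)^2=\|h_\perp\|^2+\|h_1\|^2&\le3\chi^2\Big(\|h_\perp\|^2+\frac{\|D^\top h\|^2}{\|D\|^2}\Big)\\
&\le3\chi^2\Big(\frac{6c_p}{\lambda\gamma}+\frac{2\ell}{\lambda^2\|D\|^2}\Big)\Delta
=\frac{3\chi^2(6c_p\Gamma+2\kappa)}{\bar L}\,\Delta\le\frac{18\KK^2}{\bar L}\,\Delta .
\end{align*}
This proves Eq.~\eqref{eq:growth} and shows that $\Omega$ is the optimal set.

The passage from growth to an error bound is standard \citep{DL}. For $\alpha\in\br^{mn}$, let $R=R_\CC(\alpha)$ and $a=\alpha+R\in\CC$. The vector $\nabla\bar f(a)-\nabla\bar f(\alpha)-R$ is a subgradient at $a$ of $\bar f$ plus the indicator of $\CC$. Its norm is at most $(1+\bar L)\|R\|$. Hence
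\[
\frac\nu2d(a,\Omega)^2\le\bar f(a)-\bar f(\alpha^\star)\le(1+\bar L)\|R\|\,d(a,\Omega).
\]
Thus $d(\alpha,\Omega)\le\|R\|+2(1+\bar L)\|R\|/\nu=\tau\|R\|$. \qed

\section{Postponed Proofs in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Technical lemmas}
We use two published facts. Let $Q$ be convex with $L'$-Lipschitz gradient and minimizer $x_Q$. After $k$ steps from $y$, Nesterov's fast gradient method reaches $y'$ with
\[
Q(y')-Q(x_Q)\le2L'\|y-x_Q\|^2/(k+1)^2
\]
\citep[Theorem~4.4]{BT}. After $k$ steps from $y'$, OGM-G reaches $x^+$ with
\[
\|\nabla Q(x^+)\|^2\le4L'(Q(y')-Q(x_Q))/(k+1)^2
\]
\citep[Theorem~6.1]{KF}. Each step evaluates one gradient. As observed by \citet{NGGD}, the two bounds combine to
\begin{equation}\label{eq:ogm}
\|\nabla Q(x^+)\|\le\sqrt8\,L'\|y-x_Q\|/(k+1)^2 .
\end{equation}

The first lemma analyzes the subroutine in all three settings at once.
\begin{lemma}\label{lem:inner}
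Let $F=f+\psi$. The output $\beta'$ of $\textsc{InnerLoop}(\psi,\beta,\zeta)$ satisfies
\[
\EE F(\beta')-\min F\le\tfrac1{54}\big(F(\beta)-\min F\big)+\zeta ,
\]
where $\zeta$ can be replaced by $0$ outside the online setting. The call evaluates $\nabla\psi$ at $O(\sqrt{\kappa+H/\mu})$ points. According to the setting, it uses $O(\sqrt\kappa)$ gradients, $O(M+\sqrt{M\kappa})$ component gradients in expectation, or $O(\sqrt\kappa+\varsigma^2/(\mu\zeta))$ stochastic gradients.
\end{lemma}
\begin{proof}
The counts follow from the parameters. For finite sums, note that after the first full gradient an iteration costs at most $2b+(\vartheta+\theta/2)M=O(\sqrt M+M/\sqrt\kappa)$ component gradients in expectation.

Consider one iteration, and put $s=x^+-y$ and $\xi=g-\nabla f(y)$. By Eq.~\eqref{eq:ogm} with $L'=H+L$, we have $\|\nabla Q(x^+)\|\le\frac L3\|y-x_Q\|$. Since $Q$ is $L$-strongly convex, $\|x^+-x_Q\|\le\frac13\|y-x_Q\|$, and so $\|s\|\ge\frac23\|y-x_Q\|$. As $\nabla Q(x^+)=G+Ls$, this gives $\|G+Ls\|\le\frac L2\|s\|$. Squaring,
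\[
G^\top s\le-\frac{\|G\|^2}{2L}-\frac{3L}8\|s\|^2 .
\]
For any $a\in\br^d$, smoothness of $f$ and convexity of $\psi$ now give
\begin{align}
F(x^+)&\le F(a)-B_f(a,y)+(G-\xi)^\top(x^+-a)+\tfrac L8\|s\|^2\notag\\
&\le F(a)-B_f(a,y)+(G-\xi)^\top(y-a)-\frac{\|G\|^2}{2L}+\frac{\|\xi\|^2}{L},\label{eq:key}
\end{align}
where we used $-\xi^\top s-\frac L4\|s\|^2\le\|\xi\|^2/L$.

Conditionally on the past, $\EE\xi=0$ and $\EE\|\xi\|^2\le L\vartheta B_f(w,y)+\varsigma_b^2$. Here $\varsigma_b^2=\varsigma^2/b$ in the online setting, and $\varsigma_b=0$ otherwise. For finite sums this follows from $\|\nabla f_i(w)-\nabla f_i(y)\|^2\le2\ell B_{f_i}(w,y)$ and $L\vartheta=2\ell/b$.

Let $\bar x$ minimize $F$, and put $\delta(\cdot)=F(\cdot)-F(\bar x)$. Average Eq.~\eqref{eq:key} over $a=\bar x,w,x$ with the weights $\theta,\vartheta,1-\theta-\vartheta$, which are nonnegative because $\theta,\vartheta\le\frac12$. The average of $y-a$ is $\theta(z-\bar x)$, and $B_f(\bar x,y)\ge\frac\mu2\|y-\bar x\|^2$. Therefore
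\[
\EE\delta(x^+)\le(1-\theta-\vartheta)\delta(x)+\vartheta\delta(w)+\EE\Big[\theta G^\top(z-\bar x)-\frac{\|G\|^2}{2L}-\frac{\theta\mu}2\|y-\bar x\|^2\Big]+\frac{\varsigma_b^2}L .
\]
Let $z^+$ and $w^+$ be the updated values of $z$ and $w$. By convexity of the squared norm,
\[
(1+\theta)\|z^+-\bar x\|^2\le\|z-\bar x-\tfrac\theta\mu G\|^2+\theta\|y-\bar x\|^2 .
\]
Since $\theta^2/\mu=1/L$, the bracket above is at most $\frac\mu2\|z-\bar x\|^2-\frac{\mu(1+\theta)}2\|z^+-\bar x\|^2$. Also,
\[
\EE\delta(w^+)=(\vartheta+\tfrac\theta2)\delta(x)+(1-\vartheta-\tfrac\theta2)\delta(w).
\]
As $1/(1+\theta)\le1-\theta/2$, the potential $P=\delta(x)+\delta(w)+\frac{\mu(1+\theta)}2\|z-\bar x\|^2$ satisfies
\[
\EE P^+\le(1-\theta/2)P+\varsigma_b^2/L .
\]
Initially $P\le4\delta(\beta)$, and $\theta/2=1/(4\sqrt\kappa)$. Hence $\EE\delta(\beta')\le4e^{-5.5}\delta(\beta)+\varsigma_b^2/(\mu\sqrt\kappa)$. Finally, $4e^{-5.5}<1/54$, and the last term is at most $\zeta$ by the choice of $b$.
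\end{proof}

The second lemma treats Phase I.
\begin{lemma}\label{lem:phase1}
We have $\|D\|\|x_{T_1}-\beta^\star\|\le\hat\gamma/5$ with probability at least $9/10$, and surely in the deterministic setting. Phase~I performs $O(1+\sqrt\kappa\,T_1+\rho\lambda\|D\|^2/(\mu\hat\gamma))$ products and projections.
\end{lemma}
\begin{proof}
The function $F_k=f+\psi_{\BB_q^n,2\rho^2/\Delta_k,0}$ satisfies $\Phi-\Delta_k/4\le F_k\le\Phi$. If $\EE\Phi(x_{k-1})-\Phi^\star\le\Delta_{k-1}$, then Lemma~\ref{lem:inner} gives
\[
\EE\Phi(x_k)-\Phi^\star\le\frac{\Delta_k}4+\frac1{54}\Big(2\Delta_k+\frac{\Delta_k}4\Big)+\frac{\Delta_k}2\le\Delta_k .
\]
By induction and strong convexity, $\EE\|x_{T_1}-\beta^\star\|^2\le\hat\gamma^2/(250\|D\|^2)$. This proves the first claim, using Markov's inequality in the random settings.

Call $k$ has $H=2\rho^2\lambda^2\|D\|^2/\Delta_k$, which doubles from one call to the next. If $T_1\ge1$, then $\Delta_{T_1}>\mu\hat\gamma^2/(1000\|D\|^2)$. Summing the costs in Lemma~\ref{lem:inner} gives the second claim.
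\end{proof}

The third lemma shows that a constant relative accuracy suffices in Phase II. For a faithful $\CC$ and $\eta>0$, write $F_\alpha=f+\psi_{\CC,\eta,\alpha}$ and
\[
Y(\alpha)=\frac{d(\alpha,\Omega)^2}{2\eta},\qquad V(\beta,\alpha)=F_\alpha(\beta)-\Phi^\star+Y(\alpha),\qquad W(\beta,\alpha)=V(\beta,\alpha)+12Y(\alpha).
\]
\begin{lemma}\label{lem:phase2}
Let $\CC$ be faithful and $\eta\ge500\KK^2/\bar L$. For all $\beta\in\br^d$ and $\alpha\in\br^{mn}$, we have $V(\beta,\alpha)\ge\frac\mu2\|\beta-\beta^\star\|^2$. If $\beta'=\textsc{InnerLoop}(\psi_{\CC,\eta,\alpha},\beta,\zeta)$ and $\alpha'=\PP_\CC(\alpha-\eta\lambda D\beta')$, then
\[
\EE W(\beta',\alpha')\le\tfrac13W(\beta,\alpha)+18\zeta ,
\]
where $\zeta$ can be replaced by $0$ outside the online setting.
\end{lemma}
\begin{proof}
Let $\bar\alpha=\PP_\Omega(\alpha)\in\CC$. By Theorem~\ref{thm:geb}, the $\mu$-strongly convex function $\LL(\cdot,\bar\alpha)$ attains its minimum $\Phi^\star$ at $\beta^\star$. The function maximized in Eq.~\eqref{def:psi} is $(1/\eta)$-strongly concave. Comparing its maximum with its value at $\bar\alpha$, we get, for every $x\in\br^d$,
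\begin{equation}\label{eq:Vlow}
V(x,\alpha)\ge\frac\mu2\|x-\beta^\star\|^2+\frac1{2\eta}\big\|\PP_\CC(\alpha-\eta\lambda Dx)-\bar\alpha\big\|^2 .
\end{equation}
This proves the first claim.

Next, the minimax theorem for a strongly convex, strongly concave function and Eq.~\eqref{eq:growth} give
\[
\min_xF_\alpha(x)=-\min_{a\in\CC}\Big\{\bar f(a)+\frac{\|a-\alpha\|^2}{2\eta}\Big\}\le\Phi^\star-\min_{a\in\CC}\Big\{\frac\nu2d(a,\Omega)^2+\frac{\|a-\alpha\|^2}{2\eta}\Big\}\le\Phi^\star-\frac{d(\alpha,\Omega)^2}{2(\eta+1/\nu)} .
\]
The last step uses $d(\alpha,\Omega)\le d(a,\Omega)+\|a-\alpha\|$ and the Cauchy--Schwarz inequality. Since $\eta\nu\ge54$, we obtain $0\le\min_xV(x,\alpha)\le Y(\alpha)/(1+\eta\nu)\le Y(\alpha)/54$. The functions $V(\cdot,\alpha)$ and $F_\alpha$ differ by a constant. So, with $U=V(\beta',\alpha)$, Lemma~\ref{lem:inner} gives
\begin{equation}\label{eq:U}
\EE U\le\tfrac1{54}\big(V(\beta,\alpha)+Y(\alpha)\big)+\zeta .
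\end{equation}

It remains to account for the change of $\alpha$. By Eq.~\eqref{eq:Vlow}, $\|\alpha'-\bar\alpha\|^2\le2\eta U$. Hence $Y(\alpha')\le U$ and $\|\alpha'-\alpha\|^2/\eta\le4U+4Y(\alpha)$. Concavity in $\alpha$ gives $F_{\alpha'}(\beta')\le F_\alpha(\beta')+\|\alpha'-\alpha\|^2/\eta$. Thus
\[
V(\beta',\alpha')\le U+\big(4U+4Y(\alpha)\big)+Y(\alpha')-Y(\alpha)\le6U+3Y(\alpha),
\]
and $W(\beta',\alpha')\le18U+3Y(\alpha)$. By Eq.~\eqref{eq:U},
\[
\EE W(\beta',\alpha')\le\tfrac13V(\beta,\alpha)+\tfrac{10}3Y(\alpha)+18\zeta\le\tfrac13W(\beta,\alpha)+18\zeta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
By Lemma~\ref{lem:phase1}, $\CC$ is faithful with probability at least $9/10$, and surely in the deterministic setting. Condition on a faithful $\CC$. We have $F_0(0)\le f(0)=\Phi(0)$ and $d(0,\Omega)\le\|\alpha^\star\|\le\rho$, so $W(0,0)\le W_0$. If $\EE W(\beta_{t-1},\alpha_{t-1})\le2^{1-t}W_0$, then Lemma~\ref{lem:phase2} gives
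\[
\EE W(\beta_t,\alpha_t)\le\big(\tfrac23+\tfrac13\big)2^{-t}W_0 .
\]
By induction, $\EE\|\beta_T-\beta^\star\|^2\le\frac2\mu2^{-T}W_0\le\varepsilon$.

We turn to the costs. The bound on $\varepsilon$ gives $T\ge1$ and $T_1\le T+8$, so there are $O(T)$ calls to the subroutine. In Phase~II, $H=500\mu\hat\KK^2$ and $\hat\KK\ge\sqrt\kappa$, so each call takes $O(\hat\KK)$ products and projections. In each phase the tolerances $\zeta$ halve from call to call and stay above $\mu\varepsilon/2000$. Hence the terms $\varsigma^2/(\mu\zeta)$ sum to $O(\varsigma^2/(\mu^2\varepsilon))$. All the stated counts now follow from Lemmas~\ref{lem:inner} and~\ref{lem:phase1}. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}
In every epoch with $s\ge1/\gamma$, the set $\CC$ is faithful by Lemma~\ref{lem:phase1}. The set $\Omega$ is the same for all faithful $\CC$. Let $e(\beta,\alpha)=\|\beta-\beta^\star\|+d(\alpha,\Omega)$, $i^\star=\lceil\log_2\KK\rceil$ and $\eta^\star=500\cdot4^{i^\star}/\bar L$. We claim that, for $\eta=\eta^\star$, the functions $r^2$, $e^2$ and $W$ are within constant factors of each other on $\br^d\times\br^{mn}$. The factors depend on the instance, but not on the faithful set.

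The function $r$ is Lipschitz, uniformly in $\CC$, and vanishes on $\{\beta^\star\}\times\Omega$. So $r$ is at most a multiple of $e$. Conversely, strong convexity gives $\|\beta-\beta^\star(\alpha)\|\le r/\mu$, whence $\|R_\CC(\alpha)\|\le(1+\lambda\|D\|/\mu)r$. Eq.~\eqref{eq:geb} then bounds $d(\alpha,\Omega)$ by a multiple of $r$, and $\|\beta^\star(\alpha)-\beta^\star\|\le\lambda\|D\|d(\alpha,\Omega)/\mu$. So $e$ is at most a multiple of $r$.

By Lemma~\ref{lem:phase2}, $W\ge\frac\mu2\|\beta-\beta^\star\|^2+6d(\alpha,\Omega)^2/\eta^\star$. In the other direction, $(\beta,\alpha)\mapsto F_\alpha(\beta)$ has the gradient $(\nabla f(\beta)-\lambda D^\top\alpha^+,(\alpha^+-\alpha)/\eta^\star)$, which is Lipschitz uniformly in $\CC$. On $\{\beta^\star\}\times\Omega$ we have $\alpha^+=\alpha$, so there the gradient is zero and the value is $\Phi^\star$. Hence $W$ is at most a multiple of $e^2$. This proves the claim.

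By the claim and Lemma~\ref{lem:phase2}, a round with $\hat\KK=2^{i^\star}$ multiplies $r^2$ by at most $C_13^{-s}$, where $C_1$ depends only on the instance. For large $s$ this is below $2^{-s}$, so the round is accepted. Therefore $\hat\KK\le2^{i^\star}\le2\KK$ throughout the epoch, and at most $i^\star$ rounds are rejected. Using the claim again, the output of the epoch satisfies
\[
\|\beta-\beta^\star\|^2\le C_2\,2^{-s(s-i^\star)}e(0,0)^2 ,
\]
where $C_2$ depends only on the instance. Phase~I of the epoch costs at most an instance-dependent multiple of $s$.

Hence there is a power of two $s_0$ such that every epoch $s\ge s_0$ has squared error at most $2^{-s^2/2}$, and takes $O(\sqrt\kappa s^2)$ gradients and $O(\KK s^2)$ products and projections. The earlier epochs have a finite total cost. The first epoch $s\geq s_0$ with $s^2\ge2\log_2(1/\varepsilon)$ satisfies $s^2\le s_0^2+8\log_2(1/\varepsilon)$. Summing the geometric costs up to this epoch completes the proof. \qed

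\subsection{Proof of Theorem~\ref{thm:lower}}
We embed a linear system with condition number of order $\KK^2$ in Eq.~\eqref{prob:main}. At the cost of changing the constants, assume that $N$ is odd and that the algorithm makes exactly $N$ products. Let $k=2N+3$ and $\beta=(x,z,t)\in(\br^k)^3$.

\paragraph{The matrix.} Let $A\in\br^{k\times k}$ be symmetric with $\|A\|\le1/2$; we choose it below. For $j=1,\dots,k$, define
\[
D_j\beta=\begin{cases}\frac1{\sqrt2}\big(t_j+\frac{z_j}2,\ t_j-\frac{z_j}2\big),&1<p<\infty,\\[2pt] (t_j,\,0),&p\in\{1,\infty\},\end{cases}
\qquad D_{k+j}\beta=\big((Ax-z/\chi)_j,\ 0\big).
\]
Then $\|D\beta\|^2\le\|t\|^2+\frac14\|z\|^2+\frac12(\|x\|^2+\|z\|^2)\le\|\beta\|^2$, with equality throughout when $x=z=0$. So $\|D\|=1$. A product with $D$ or $D^\top$ can be answered using one product with $A$.

\paragraph{The loss.} For $j\le k$, write $\|D_j\beta\|_p=\omega(t_j,z_j)$. Choose $t_0>0$ so that this block has margin $2/\Gamma$ at $(t_j,z_j)=(t_0,0)$. Near this point $\omega$ is smooth, and its second-order Taylor polynomial has the form $a_1t+\frac12a_2z^2$. For $p\in\{1,\infty\}$ we have $a_1=1$ and $a_2=0$. Otherwise
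\[
a_1=2^{1/p-1/2},\qquad a_2=\frac{(p-1)a_1}{4t_0},\qquad t_0=\begin{cases}2\sqrt2/\Gamma,&p<2,\\ 2/(a_1\Gamma),&p\ge2.\end{cases}
\]
In all cases $a_2\ge c_p\Gamma/16$.

The Taylor remainder vanishes at $(t_0,0)$ together with its first and second derivatives. Multiplying it by a smooth cutoff of small radius gives a smooth function $E$ on $\br^2$ with $\|\nabla^2E\|\le1$ everywhere, which equals the remainder on an open neighborhood $\mathcal U$ of $(t_0,0)$. Let $y=\epsilon_0e_1\in\br^k$, where $\epsilon_0>0$ is fixed below, and put
\[
f(x,z,t)=\|x-y\|^2+\|t-t_0\mathbf1\|^2+\frac{\kappa-1}2\|z\|^2-\sum_{j=1}^k\big(a_1t_j+E(t_j,z_j)\big).
\]
This function does not depend on $A$, and $I\preceq\nabla^2f\preceq\kappa I$ because $\kappa\ge3$. Moreover, $\Phi(0)-\Phi^\star\le\frac12\|\nabla f(0)\|^2\le C_0N$.

\paragraph{The solution.} On the open set where every $(t_j,z_j)$ lies in $\mathcal U$,
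\[
\Phi(x,z,t)=\|x-y\|^2+\|t-t_0\mathbf 1\|^2+\frac{\kappa-1+a_2}2\|z\|^2+\|Ax-z/\chi\|_1 .
\]
Define $\varrho>0$ by $32\varrho^2=\chi^2(\kappa-1+a_2)$. Then $\varrho^2\ge\KK^2/512$, so $\varrho\ge\KK/23$. Put
\[
x^\star=(I+16\varrho^2A^2)^{-1}y,\qquad z^\star=\chi Ax^\star,\qquad t^\star=t_0\mathbf1,\qquad \pi=32\varrho^2Ax^\star .
\]
These satisfy
\[
2(x^\star-y)+A\pi=0,\qquad (\kappa-1+a_2)z^\star-\pi/\chi=0,\qquad Ax^\star-z^\star/\chi=0 .
\]
Since $\|x^\star\|\le\epsilon_0$, we can fix $\epsilon_0$, independently of $N$ and $A$, so that $\|\pi\|_\infty<1$, every $(t_0,z_j^\star)$ lies in $\mathcal U$, and each of the first $k$ blocks has margin at least $1/\Gamma$. Then $\pi$ is a subgradient of the $\ell_1$ norm at $0$. So $(x^\star,z^\star,t^\star)$ is a stationary point of the convex function $\Phi$, and it equals $\beta^\star$.

The last $k$ blocks vanish at $\beta^\star$, and their multipliers are interior to $\BB_q$. Hence $\gamma\ge1/\Gamma$ and strict complementarity holds. The nonzero rows of $\PP_\VV D$ form the matrix $[A,\,-I/\chi,\,0]$, so $\sigma\ge1/\chi$.

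\paragraph{The resisting oracle.} Let $K=N+2$ and
\[
A=\frac14\sum_{i=1}^{K-1}\big(v_iv_{i+1}^\top+v_{i+1}v_i^\top\big),
\]
where $v_1=e_1,v_2,\dots,v_K$ are orthonormal. Then $\|A\|\le1/2$. We choose the $v_i$ as the algorithm runs. For $i\le N$, let $w_i$ be the vector to which $A$ is applied in the $i$th product. Let $w_{N+1}$ be the $x$-part of the output. Once $w_i$ is known, choose $v_{i+1}$ orthogonal to $v_1,\dots,v_i,w_1,\dots,w_i$; this is possible because $2i<k$. All later vectors are also orthogonal to $w_i$, so $Aw_i$ depends only on $w_i$ and $v_1,\dots,v_{i+1}$. The answers are therefore consistent with the final matrix. Since $v_K\perp w_{N+1}$,
\[
\|\hat\beta-\beta^\star\|\ge|v_K^\top x^\star| .
\]

To evaluate the right side, note that $(I+16\varrho^2A^2)^{-1}$ is the real part of $(I+4\mathrm i\varrho A)^{-1}$. The span of the $v_i$ is invariant under $A$. In this basis, $I+4\mathrm i\varrho A$ is tridiagonal, with diagonal entries $1$ and off-diagonal entries $\mathrm i\varrho$. Its leading principal minors satisfy $\delta_0=\delta_1=1$ and $\delta_l=\delta_{l-1}+\varrho^2\delta_{l-2}$, so $0<\delta_K\le(1+\varrho)^K$. By Cramer's rule, the $(K,1)$ entry of the inverse is $(-\mathrm i\varrho)^{K-1}/\delta_K$, which is real because $K$ is odd. Hence
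\[
|v_K^\top x^\star|\ge\frac{\epsilon_0\varrho^{K-1}}{(1+\varrho)^K}\ge\frac{\epsilon_0}{\varrho}\,e^{-(N+2)/\varrho}.
\]
Squaring and using $\varrho\ge\KK/23$ proves the theorem, with $c_0=(\epsilon_0/\varrho)^2e^{-4/\varrho}$ for odd $N$. \qed

\end{document}
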